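\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\op}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\var}[1]{\ensuremath{\mathsf{#1}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\fin}{end}
\DeclareMathOperator{\pred}{pred}

\SetKwFor{Procedure}{procedure}{}{end procedure}
\SetKwFor{Twice}{repeat twice}{}{end}
\SetKw{Break}{break}
\SetKw{KwAnd}{and}
\SetKw{KwOr}{or}
\DontPrintSemicolon

\title{The cost of a $k$-valued swap object\\
using test-and-sets and max registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic, linearizable, wait-free implementation of a
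$k$-valued swap object from unbounded arrays of max registers and
test-and-set bits. Every operation takes $O(k)$ steps, however many
processes and operations there are. In particular, three-valued swap
takes constant time, which answers a question of Aspnes.
The dependence on $k$ is optimal when there are at least $k-1$
processes. We show that in any deterministic, linearizable, wait-free,
long-lived implementation for $n$ processes from registers and objects
whose updates commute, some operation takes at least
$\lfloor \min(n,k-1)/2\rfloor$ read-modify-write steps. This holds even
if fetch-and-add is available and all operations on registers, max
registers, and single-writer snapshots are free.
\end{abstract}

\section{Introduction}

A $k$-valued swap object holds an element of $\{0,\dots,k-1\}$, and the
operation $\op{swap}(v)$ atomically exchanges this element for $v$.
Aspnes~\cite{Aspnes2012} showed that for $k=2$ three steps on a max
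register and an array of test-and-set bits are enough. His algorithm
relies on the fact that an operation that changes a bit knows what the
bit was before. He observed that this fails for $k=3$, and asked
whether three-valued swap might nevertheless have a very efficient
implementation.

The earlier constructions that handle more than two values make no use
of the size of the domain. Afek, Weisberger, and Weisman~\cite{AWW1993}
implement general swap from test-and-set bits and registers, at a cost
that grows with the number of processes $n$. Afek, Morrison, and
Wertheim~\cite{AMW2011} allow unboundedly many processes, at a cost that
grows with the number of operations. Attiya, Casta\~neda, and
Enea~\cite{ACE2024} use a max register and test-and-set bits to get a
strongly linearizable resettable test-and-set, which again holds one
bit. Linear lower bounds are known for counters~\cite{JTT2000} and for
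queues~\cite{DKZ2026} built from historyless objects. These bounds do
not allow max registers or fetch-and-add as base objects, and they
cannot hold for swap, which is itself historyless.

We determine how the cost depends on $k$.
Theorem~\ref{thm-upper} gives an implementation from max registers and
test-and-set bits with $O(k)$ steps per operation, so the constant cost
of one-bit swap extends to every fixed domain.
Theorem~\ref{thm-lower} shows that any deterministic, wait-free,
long-lived implementation from these objects needs
$\lfloor\min(n,k-1)/2\rfloor$ test-and-set steps in the worst case. The
same bound holds for read-modify-write steps on any objects whose
updates commute. Thus for $n\ge k-1$ the worst-case cost is
$\Theta(k)$. Given enough processes, a $w$-bit swap object costs
$\Theta(2^w)$ steps.

Like the algorithm of~\cite{AMW2011}, ours has each successful operation
claim a position in an ordered collection of test-and-set bits and then
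search backward for its predecessor. As in~\cite{Aspnes2012}, operations
with the same input can share a position, and all but one of them return
their own input. What is new is the collection of positions. It is
chosen so that an operation tries only $O(k)$ positions, and so that the
backward search can dispose of everything it passes in $O(k)$ steps.

The lower bound is a valency argument in the style
of~\cite{FLP1985,Herlihy1991}, applied to the order of two swap
operations. We use two processes to hold an operation in a state where
it has paid for many read-modify-write steps and can still be overtaken.
We then repeat the construction with the remaining processes, and make
the resulting operations compete.

\section{Model}

Processes are deterministic and asynchronous, and communicate by
applying atomic operations to deterministic base objects. The cost of an
operation is the number of such steps it takes. Local computation is
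free. An implementation is \concept{wait-free} if every operation
finishes after finitely many of its own steps. It is
\concept{linearizable}~\cite{HW1990} if in every execution the completed
operations, together with some of the pending ones, can be arranged in a
legal sequence that preserves the order of nonoverlapping operations.
All implementations here are \concept{long-lived}: a process may perform
any number of operations.

Reading a \concept{max register}~\cite{AAC2012} gives the maximum of the
natural numbers written to it. Applying $\op{TAS}$ to a
\concept{test-and-set} bit returns $0$ to the first caller, which
\concept{wins} the bit, and $1$ to all later callers. Our algorithm uses
unbounded arrays of these objects. It also uses ordinary registers, but
all writes to any one of them carry the same value, so they could be max
registers too. Everything is initially $0$ unless we say otherwise.

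The lower bound allows more base objects. An object is
\concept{commutative} if, from any state, two operations by different
processes leave it in the same state in either order. The responses may
depend on the order. Test-and-set bits (readable or not), max registers,
fetch-and-add objects, and single-writer snapshots are commutative.
An operation is a \concept{read} if it never changes the state, and is
\concept{blind} if its response never depends on the state. Applying any
other operation is a \concept{read-modify-write (RMW) step}. In the
examples above, only test-and-set and fetch-and-add are RMW steps.

\section{Implementation}

Fix $k\ge2$. The algorithm keeps a clock with one coordinate for each
value. Partial readings of the clock name the rounds in which operations
compete.

\subsection{The clock}

Vectors of natural numbers are compared coordinatewise. The
\concept{weight} $|D|$ of a vector $D$ is the sum of its coordinates.
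The clock, shown in Algorithm~\ref{alg-clock}, combines familiar ideas:
double collects~\cite{AADGMS1993}, and a tree of snapshots stored in
tables indexed by weight~\cite{AACE2015}. A table of this kind, with
bounded gaps between its entries, is also used in~\cite{DKZ2026}.

Take a balanced binary tree with leaves $0,\dots,k-1$. Each node $u$ has
a max register $\var{top}_u$ and an array of registers $\var{vec}_u$,
which hold vectors indexed by the leaves below $u$. Initially
$\var{vec}_u[0]$ is the zero vector and the other entries are $\bot$.
There is also a max register $\var{last}[c][s]$ for each value $c$ and
each $s\ge0$.

Let $V_u$ denote the current value of $\var{vec}_u[\var{top}_u]$. We omit
$u$ when it is the root, so $V$ is the value of the clock and
$\op{Read}()$ reads it. A vector is \concept{recorded} once it appears in
the root's array $\var{vec}$. A recorded vector need not ever be the
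value of $V$.

\begin{algorithm}[ht]
\Procedure{$\op{Read}(u)$}{
  \Return $\var{vec}_u[\var{top}_u]$\;
}
\Procedure{$\op{Post}(u,D)$}{
  $\var{vec}_u[|D|]\gets D$\;
  \If{$u$ is the root}{
    \lFor{$c\gets0$ \KwTo $k-1$}{$\var{last}[c][D(c)]\gets|D|$}
  }
  $\var{top}_u\gets|D|$\;
}
\Procedure{$\op{Advance}(v,s)$}{
  $\op{Post}(\text{leaf }v,\ (s+1))$\;
  \For{each proper ancestor $u$ of leaf $v$, from the bottom up}{
    \While{coordinate $v$ of $\op{Read}(u)$ is at most $s$}{
      $L\gets\op{Read}(\text{left child of }u)$\;
      $R\gets\op{Read}(\text{right child of }u)$\;
      \lIf{$\op{Read}(\text{left child of }u)=L$}{$\op{Post}(u,(L,R))$}
    }
  }
}
\caption{The clock}
\label{alg-clock}
\end{algorithm}

\begin{lemma}\label{lem-clock}
Suppose that $\op{Advance}(v,s)$ is called only after $V(v)$ has taken
the value $s$.
\begin{enumerate}
\item[(a)] The recorded vectors form a chain, $V$ never decreases, and
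$\op{Read}()$ returns the value of $V$ at some time during the call.
\item[(b)] $\op{Advance}(v,s)$ takes $O(k)$ steps, and $V(v)>s$ when it
returns.
\item[(c)] If a vector $D$ with $D(c)>s$ has been recorded, then
$\op{Advance}(c,s)$ has been called.
\item[(d)] Once $V(c)$ has taken the value $s$, reading
$\var{vec}[\var{last}[c][s]]$ gives a recorded vector $E$ with $E(c)=s$.
Moreover, $E\ge B$ for every earlier value $B$ of $V$ with $B(c)\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) at every node, by induction on height. The vectors posted
at a leaf have one coordinate, so they form a chain. At an internal
node, each posted pair $(L,R)$ gives the values of both children at a
single instant, the one at which $R$ was read. These pairs form a chain
because the values of the children never decrease. In a chain the weight
determines the vector. So $V_u$ never decreases, and $\op{Read}(u)$
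returns its value at the time $\var{top}_u$ is read.

For (b), note that coordinate $c$ can only get smaller along the path
from leaf $c$ to the root. By hypothesis, it is at most $V(c)+1$ at the
leaf. Consider the while loop at $u$, and let $Z$ be the pair of values
of the children when it starts. Then $Z(v)>s$, so any iteration that
posts is the last. As long as $V_u(v)\le s$ we have $V_u\le Z$, since
these vectors are comparable. During this time each coordinate $c$ of
the left child lies between $Z(c)$ and $V_u(c)+1\le Z(c)+1$. Hence the
left child changes at most $\ell$ times, where $\ell$ is the number of
leaves below $u$, and there are at most $\ell+1$ iterations. These
bounds sum to $O(k)$ along the path, and the single possible post at the
root costs $O(k)$.

For (c), the coordinate $D(c)$ came from a call to
$\op{Advance}(c,D(c)-1)$. Before that call a vector with coordinate
$D(c)-1$ was recorded, and we continue by induction. Part (d) follows
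from (a), because $\op{Post}$ writes $\var{last}$ after $\var{vec}$ and
before $\var{top}$.
\end{proof}

\subsection{Rounds}

Fix a finite execution. For recorded vectors $B\le D$, let $B\sqcap D$
be the partial vector obtained by restricting $D$ to the coordinates
where it agrees with $B$. If there is at least one such coordinate, we
call $\pi=B\sqcap D$ a \concept{round} and $D$ a \concept{witness} for
it. The round is the partial vector itself, so different pairs may name
the same round. A round is \concept{full} if it has all $k$ coordinates.
The full rounds are exactly the recorded vectors.

Let $\fin(\pi)$ be the largest weight of a vector that is recorded in the
execution and extends $\pi$. Define $\rho<\pi$ to mean that
\[
\fin(\rho)<\fin(\pi),\qquad\text{or}\qquad
\fin(\rho)=\fin(\pi)\ \text{ and }\ \dom\rho\supsetneq\dom\pi .
\]
A process may not know $\fin(\pi)$, but it can still compare rounds.

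\begin{lemma}\label{lem-order}
Let $\pi=B\sqcap D$ be a round and let $D'\ge D$ be recorded. Then $D'$
extends $\pi$ if and only if $|D'|\le\fin(\pi)$, and in that case
$\pi=B\sqcap D'$. The relation $<$ is a total order on rounds, and two
rounds can be compared given only a witness for each.
\end{lemma}

\begin{proof}
A vector between two extensions of $\pi$ also extends $\pi$, which gives
the equivalence. If $D'$ extends $\pi$, it agrees with $B$ on $\dom\pi$,
and elsewhere $B(c)<D(c)\le D'(c)$. So $\pi=B\sqcap D'$.

If $B\le B'\le D'$, then $B\sqcap D'$ is a restriction of $B'\sqcap D'$.
Thus two distinct rounds with a common witness have nested domains, and
the one with the smaller domain is the greater. In general, let $\pi$
and $\pi'$ have witnesses $D\le D'$. If $D'$ extends $\pi$, it is a
common witness. Otherwise $\fin(\pi)<|D'|\le\fin(\pi')$, so $\pi<\pi'$.
\end{proof}

We say that $\pi$ has \concept{expired} once $|V|>\fin(\pi)$. When a
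round has expired, so have all smaller rounds. The test $\op{Live}(\pi)$
calls $\op{Read}()$ and checks whether the result extends $\pi$. We apply
it only to rounds with a witness that was read from the clock earlier.
By Lemma~\ref{lem-order}, it succeeds exactly when $\pi$ has not expired
at the time of the read.

\subsection{The swap operation}

Each round $\pi$ has a \concept{slot} $(\pi,v)$ for each value $v$. Slots
are ordered by round and then by value. A round has a one-bit register
$\var{open}[\pi]$ and a test-and-set bit $\var{gate}[\pi]$. A slot has a
one-bit register $\var{pin}[\pi,v]$ and test-and-set bits
$\var{claim}[\pi,v]$ and $\var{exit}[\pi,v]$.

The code appears in Algorithms~\ref{alg-swap} and~\ref{alg-scan}.
Conditions are evaluated from left to right, stopping as soon as the
result is known. A process remembers a witness for every round it
computes. To give the object initial value $b$, run a dummy
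$\op{swap}(b)$ alone and stop it for good just before it calls
$\op{Scan}$.

\begin{algorithm}[ht]
\Procedure{$\op{swap}(v)$}{
  \Twice{}{
    $B\gets\op{Read}()$;\quad $D\gets B$\;
    \While{$D(v)=B(v)$}{
      $\pi\gets D$;\quad $r\gets\op{Join}(\pi,v)$\;
      \If{$r=\var{fail}$ \KwAnd $\op{Live}(B\sqcap D)$}{
        $\pi\gets B\sqcap D$;\quad $r\gets\op{Join}(\pi,v)$\;
      }
      \If{$r\ne\var{fail}$}{
        $\op{Advance}(v,D(v))$\;
        \lIf{$r=\var{owner}$}{\Return $\op{Scan}(\pi,v)$}
        \Return $v$\;
      }
      $D\gets\op{Read}()$\;
    }
  }
  \Return $v$\label{line-release}\;
}
\Procedure{$\op{Join}(\pi,v)$}{
  $\mathit{leader}\gets(\op{TAS}(\var{claim}[\pi,v])=0)$\;
  $\var{open}[\pi]\gets1$\;
  \lIf{$\op{Live}(\pi)$}{$\var{pin}[\pi,v]\gets1$}
  \If{$\op{Live}(\pi)$\label{line-live}}{
    \lIf{$\mathit{leader}$}{\Return $\var{owner}$}
    \Return $\var{follower}$\;
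  }
  \If{$\mathit{leader}$}{
    \If{$\var{pin}[\pi,v]=1$ \KwOr $\op{TAS}(\var{gate}[\pi])=0$
        \KwOr $\op{TAS}(\var{exit}[\pi,v])=1$}{
      \Return $\var{owner}$\;
    }
  }
  \Return $\var{fail}$\;
}
\caption{Finding a slot}
\label{alg-swap}
\end{algorithm}

\begin{algorithm}[ht]
\Procedure{$\op{Scan}(\pi,v)$}{
  $\mathcal R\gets\op{Candidates}(\pi)\cup\{\pi\}$\;
  \For{each $\rho\in\mathcal R$, in decreasing order}{
    \If{$\rho=\pi$ \KwOr $\var{open}[\rho]=1$
        \KwOr $\op{TAS}(\var{gate}[\rho])=1$\label{line-enter}}{
      \For{each slot $(\rho,c)<(\pi,v)$, in decreasing order}{
        \If{$\op{TAS}(\var{claim}[\rho,c])=1$
            \KwAnd $\op{TAS}(\var{exit}[\rho,c])=0$}{
          \Return $c$\;
        }
      }
    }
  }
  \Return $v$\tcp*{never reached}
}
\Procedure{$\op{Candidates}(\pi)$}{
  $E\gets\min\{\var{vec}[\var{last}[c][\pi(c)]] : c\in\dom\pi\}$\;
  $\mathcal R\gets\emptyset$\;
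  \For{$i\gets|E|,|E|-1,\dots,0$}{
    $A\gets\var{vec}[i]$\;
    \If{$A\ne\bot$ \KwAnd $A\ne\pi$}{
      add $A$ to $\mathcal R$\;
      \lIf{$\var{open}[A]=1$}{\Break}
    }
  }
  \For{each $c$ with $A(c)>0$}{
    $B_c\gets\var{vec}[\var{last}[c][A(c)-1]]$\;
    \If{$B_c\sqcap A$ is nonempty \KwAnd $B_c\sqcap A<\pi$}{
      add $B_c\sqcap A$ to $\mathcal R$\;
    }
  }
  \Return $\mathcal R$\;
}
\caption{Finding the preceding owner}
\label{alg-scan}
\end{algorithm}

An operation alternates between two kinds of round. The round
$B\sqcap D$ guarantees progress. Only a coordinate that has not moved
since $B$ can make it expire, so each value can do this to the operation
once for each choice of $B$. The full round $D$ keeps the scans short.
Joining it first leaves a mark, from which a later scan can narrow the
rounds it must inspect to a list of length $O(k)$.

These rounds may still have about $k^2$ slots between them. The gate
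lets a scan reject a whole round in two steps. If the scan cannot do so,
we will see that the round must contain an owner.

\section{Linearizability and step complexity}

\begin{theorem}\label{thm-upper}
Algorithms~\ref{alg-clock}--\ref{alg-scan} give a linearizable
$k$-valued swap object for any number of processes, in which every
operation takes $O(k)$ steps.
\end{theorem}

We begin with three observations. First, every call to $\op{Advance}$
meets the hypothesis of Lemma~\ref{lem-clock}.

Second, if an iteration of the while loop in $\op{swap}$ does not return,
then $B\sqcap D$ has expired. The next $D$ therefore agrees with $B$ on
strictly fewer coordinates. So the loop has at most $k$ iterations for
each $B$, and an operation calls $\op{Join}$ at most $4k$ times.

Third, $\op{Scan}(\pi,v)$ is called after $\op{Advance}(v,\pi(v))$ has
returned, when $\pi$ has expired. Hence \emph{a scan touches only rounds
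that expired before it started}.

Call a round \concept{open} once its $\var{open}$ bit is set. Call the
final value of $A$ in $\op{Candidates}$ the \concept{anchor}.

\begin{lemma}\label{lem-candidates}
$\op{Candidates}(\pi)$ takes $O(k)$ steps and returns at most $2k+1$
rounds, all less than $\pi$. They include the anchor $A$, which is open.
They also include every round $\rho$ with $A\le\rho<\pi$ that is joined
at any time in the execution.
\end{lemma}

\begin{proof}
Let $G$ be any value taken by $V$ with $|G|\le\fin(\pi)$. Then $G$ was
the value of $V$ before the call, and $G(c)\le\pi(c)$ for all
$c\in\dom\pi$. Lemma~\ref{lem-clock}(d) gives
\begin{equation}\label{eq-E}
G\le E .
\end{equation}
This applies to the caller's witness for $\pi$. Since also
$E(c)\le\pi(c)$ on $\dom\pi$, the vector $E$ extends $\pi$. So all the
full rounds added by the first loop are less than $\pi$.

Because of the dummy operation, $E$ is not zero. For each $c$ with
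$E(c)>0$, some operation has called $\op{Advance}(c,E(c)-1)$, by
Lemma~\ref{lem-clock}(c). Before that it opened a full round $D_c$ with
$D_c(c)=E(c)-1$. We have $D_c<E$, and $D_c\ne\pi$ because $E$ does not
extend $D_c$. The first loop therefore stops at an open round $A$ that is
at least every $D_c$. Thus $|A|\ge|E|-k$, which gives the bounds on steps
and rounds.

Now let $\rho$ be a joined round with $A\le\rho<\pi$. If $\rho$ is full,
it was a value of $V$ before the call, and the first loop finds it
by~\eqref{eq-E}.

Otherwise $\rho=B\sqcap D$, where some operation read $B$ and $D$ from the
clock, opened $D$, and then saw that $\rho$ had not expired. All of this
happened before our call began. Since $D<\rho<\pi$, and $D\le E$
by~\eqref{eq-E}, the first loop stops with $A\ge D$. Also
$|A|\le\fin(\rho)$, so $\rho=B\sqcap A$ by Lemma~\ref{lem-order}.

For each $c\notin\dom\rho$ we have $B(c)<A(c)$. Parts (c) and (d) of
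Lemma~\ref{lem-clock} give $B\le B_c\le A$ and $B_c(c)<A(c)$. Let $B^*$
be the least of these vectors $B_c$. It lies between $B$ and $A$, so it
agrees with $A$ on $\dom\rho$, and it is smaller than $A$ in every other
coordinate. Hence $\rho=B^*\sqcap A$, and the second loop adds it.
\end{proof}

Every loop is now known to be bounded, so the algorithm is wait-free.
By extending the execution, we may assume that all operations other than
the dummy have finished.

A call to $\op{Join}$ that wins $\var{claim}[\pi,v]$ is the
\concept{leader} of that slot. The slot is \concept{owned} if it has a
leader and the leader returns $\var{owner}$. A leader that fails must
have lost the gate and won its $\var{exit}$ bit. A leader that becomes an
owner does not win its $\var{exit}$ bit. The least owned slot belongs to
the dummy operation.

\begin{lemma}\label{lem-follower}
If $\op{Join}(\pi,v)$ does not fail, then $(\pi,v)$ is owned.
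\end{lemma}

\begin{proof}
Suppose the call returns $\var{follower}$. Then it lost
$\var{claim}[\pi,v]$ and set $\var{pin}[\pi,v]$, both before $\pi$
expired. No scan had touched $\pi$ yet, so the slot has a leader. Either
the leader passes the test in Line~\ref{line-live}, or it reads the pin
after $\pi$ expires and finds it set. In both cases it returns
$\var{owner}$.
\end{proof}

\begin{lemma}\label{lem-scan}
Let $(\pi',v')<(\pi,v)$ be consecutive owned slots. Then
$\op{Scan}(\pi,v)$ stops at $(\pi',v')$ and returns $v'$, after $O(k)$
steps.
\end{lemma}

\begin{proof}
Use induction downward from the greatest owned slot, and call the scan in
question $S$. By induction, scans from greater slots stop at or above
$(\pi,v)$. Scans from smaller slots touch only slots below $(\pi',v')$
and gates of rounds below $\pi'$. So no scan other than $S$ touches a
slot $x$ with $(\pi',v')\le x<(\pi,v)$, or the gate of a round $\rho$
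with $\pi'\le\rho<\pi$. Say that $S$ \emph{enters} a round if the test in
Line~\ref{line-enter} succeeds, and \emph{skips} it if the test fails.

\begin{itemize}
\item \emph{$S$ does not stop at a slot strictly between the two owned
slots.} If it loses the $\var{claim}$ bit, the slot has a leader. That
leader fails, so it is the winner of the $\var{exit}$ bit.

\item \emph{$S$ skips every listed round $\rho$ with $\pi'<\rho<\pi$.}
No slot of $\rho$ is owned, so no leader wins its gate. If $S$ reads
$\var{open}[\rho]=0$, it therefore wins the gate and skips $\rho$.
Suppose it reads $1$. Then some call to $\op{Join}$ has applied
$\op{TAS}$ to a $\var{claim}$ bit of $\rho$ before any scan did, so some
slot of $\rho$ has a leader. This leader fails and must lose the gate.
But in this case $S$ does not touch the gate, so no one can have won it.
This is a contradiction.

\item \emph{$\pi'$ is listed.} This is clear if $\pi'=\pi$. The anchor
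$A$ is listed and open, so $S$ cannot skip it. The first two items then
rule out $\pi'<A$, and Lemma~\ref{lem-candidates} applies.

\item \emph{$S$ enters $\pi'$.} Suppose it skips $\pi'$. Then $\pi'$ was
not open when it expired, so no call to $\op{Join}$ on $\pi'$ passes
either $\op{Live}$ test, and none of its pins is ever set. Also, $S$ wins
the gate and does not touch $\var{exit}[\pi',v']$. So the leader of
$(\pi',v')$ loses the gate, wins its $\var{exit}$ bit, and fails. This is
a contradiction.
\end{itemize}

Thus $S$ reaches $(\pi',v')$. It loses the $\var{claim}$ bit to the owner
and wins the $\var{exit}$ bit, so it returns $v'$. It enters at most two
rounds, and spends two steps on each of the $O(k)$ rounds it skips.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
An operation makes $O(k)$ calls to $\op{Read}$ and $\op{Join}$, each of
constant cost, and at most one call each to $\op{Advance}$ and
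$\op{Scan}$. This gives the step bound.

We assign each operation $\sigma=\op{swap}(v)$ to an owned slot $(\pi,v)$
such that
\begin{equation}\label{eq-time}
\text{$\pi$ has not expired when $\sigma$ starts, and has expired when
$\sigma$ ends.}
\end{equation}
If one of its calls to $\op{Join}$ succeeds, we use that slot. It is
owned by Lemma~\ref{lem-follower}. Condition~\eqref{eq-time} holds
because $\sigma$ read a witness for $\pi$ from the clock and later
completed $\op{Advance}(v,\pi(v))$.

Otherwise $\sigma$ returns in Line~\ref{line-release}. Let $B_1$ and $B_2$
be its two values of $B$, and let $D$ be its last reading of the clock.
Then $B_1(v)<B_2(v)<D(v)$. By Lemma~\ref{lem-clock}(c), some operation
called $\op{Advance}(v,B_2(v))$. It had successfully joined a slot
$(\pi,v)$ with $\pi(v)=B_2(v)$, and we assign $\sigma$ to that slot. Every
recorded extension of $\pi$ lies strictly between $B_1$ and $D$, which
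gives~\eqref{eq-time}.

Order the operations by slot. Within a slot, put the owner first and the
rest in any order. If $\sigma_1$ ends before $\sigma_2$ starts,
then~\eqref{eq-time} shows that $\sigma_1$ has a strictly smaller round.
By Lemma~\ref{lem-scan}, each owner other than the dummy returns the
common input of the operations in the preceding owned slot. Every
non-owner returns its own input, and follows an operation with the same
input. So this order is a linearization.
\end{proof}

After $m$ operations have started, no max register $\var{top}_u$ or
$\var{last}[c][s]$ holds a value above $m+1$. A max register can be built
from read-write registers so that an operation costs
$O(\min(\log x,n))$ steps while its value is at most $x$~\cite{AAC2012}.
With only test-and-set bits and read-write registers, our algorithm
therefore takes $O(k\min(\log(m+1),n))$ steps per operation in executions
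with $m$ operations.

\section{Lower bound}

\begin{theorem}\label{thm-lower}
Every deterministic, wait-free, linearizable, long-lived implementation
of a $k$-valued swap object for $n$ processes, from read-write registers
and commutative objects, has an execution in which a single operation
takes at least $\lfloor\min(n,k-1)/2\rfloor$ RMW steps.
\end{theorem}

We restrict attention to executions in which values are never
duplicated. An \concept{exchange system} of size $N$ consists of $N$
processes sharing an implementation of swap from the allowed base
objects. The initial value of the object and the first inputs of the
processes are $N+1$ distinct values. Each process performs swaps forever,
using each output as its next input. We require wait-freedom and
linearizability only for these executions. An implementation as in the
theorem gives an exchange system of size $\min(n,k-1)$.

In this section invocations and responses are scheduled as separate
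steps. An execution is then determined by its schedule, and we write
$\alpha x$ for $\alpha$ followed by one step of process $x$. Operations
are named by process and sequence number. A process is \concept{idle} if
it has no pending operation, and a finite execution is
\concept{quiescent} if it ends with all processes idle.

\subsection{The order of operations}

An invocation with input $u$ is a \concept{deposit} of $u$, and a
response with output $u$ is a \concept{withdrawal} of $u$. A dummy
operation $\sigma_0$, which precedes all others, deposits the initial
value. An idle process \concept{holds} its next input. For each of the
$N+1$ values, every step preserves the equation
\begin{equation}\label{eq-token}
\#\text{holders}+\#\text{deposits}-\#\text{withdrawals}=1 .
\end{equation}
By linearizability, withdrawals never outnumber deposits. So the deposits
and withdrawals of each value alternate, starting with a deposit.

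If $\sigma$ makes the $i$-th withdrawal of $u$, let $\pred(\sigma)$ be
the operation that makes the $i$-th deposit of $u$. Then
\emph{$\pred(\sigma)$ comes immediately before $\sigma$ in every
linearization}. Indeed, the operation before $\sigma$ has input $u$ and
starts before $\sigma$ ends, so it makes one of the first $i$ deposits.
By induction on $i$, the first $i-1$ of these are followed by other
operations. In particular, a quiescent execution has a unique
linearization.

For operations $a$ and $b$ invoked in $\alpha$, we say that $a\prec b$ at
$\alpha$ if $a$ is linearized before $b$ in every quiescent extension of
$\alpha$. If neither $a\prec b$ nor $b\prec a$, the pair is
\concept{undecided} at $\alpha$. Let $\overline\alpha$ be the quiescent
execution obtained by finishing the pending operations of $\alpha$ one at
a time, in order of process identifier.

For a set of processes $F$, two executions are \concept{$F$-similar} if
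\begin{itemize}
\item they end with the same states of all base objects and of all
processes outside $F$, and
\item for each value, the same operations make its deposits and
withdrawals in the same order.
\end{itemize}
Such executions have the same function $\pred$. They remain $F$-similar
when both are extended by one schedule of processes outside $F$.

\begin{lemma}\label{lem-paths}
Let $\alpha$ and $\alpha'$ be $F$-similar, with $|F|\le2$ and all
processes outside $F$ idle. Suppose $a$ is linearized before $b$ in
$\overline\alpha$ and after $b$ in $\overline{\alpha'}$. Then $|F|=2$,
and the links given by $\pred$ in $\alpha$ divide the operations into
three paths $P$, $X$, and $Y$, with $a\in X$ and $b\in Y$. The two
linearizations are $PXY$ and $PYX$. No operation follows both $a$ and $b$
in both linearizations.
\end{lemma}

\begin{proof}
The links form one path $P$ starting at $\sigma_0$, and one path starting
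at each pending operation. Each linearization is a concatenation of these
paths with $P$ first. Since the linearizations differ, there must be two
pending operations, and the stated form follows. An operation after $b$
in $PXY$ lies in $Y$, while an operation after $a$ in $PYX$ lies in $X$.
\end{proof}

\subsection{Forcing read-modify-write steps}

Call an operation \concept{$j$-heavy} if it has taken at least $j$ RMW
steps \emph{or has finished}. Counting finished operations as heavy
avoids a case distinction. Lemma~\ref{lem-freeze} will supply a heavy
operation that is still pending.

A \concept{$j$-fork} is a tuple $(\alpha,\alpha',F,a,b)$ such that
\begin{itemize}
\item $|F|=2$, the executions $\alpha$ and $\alpha'$ are $F$-similar, and
all processes outside $F$ are idle;
\item $a\prec b$ at $\alpha$, and $b\prec a$ at $\alpha'$;
\item $a$ and $b$ are $j$-heavy in both executions.
\end{itemize}

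\begin{lemma}\label{lem-hook}
If two $j$-heavy operations are undecided at some execution, then the
system has a $(j+1)$-fork.
\end{lemma}

\begin{proof}
Let the operations be $a$ and $b$, and consider only extensions of the
given execution. If every process takes infinitely many steps, the pair
is eventually decided. To see this, wait until $a$ and $b$ finish, and
then until every operation invoked by that time finishes. The links now
lead from both $a$ and $b$ back to $\sigma_0$, which fixes their order.

It follows that there are an undecided execution $\beta$ and a process
$x$ such that the pair is decided at $\beta\gamma x$ for every schedule
$\gamma$. Otherwise we could give a step to each process in turn, forever,
while keeping the pair undecided. Name the operations so that $a\prec b$
at $\beta x$. Since $\beta$ is undecided, $b\prec a$ at $\beta\gamma x$
for some $\gamma$. Moving along $\gamma$, we find an execution $\delta$
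and a process $y$ such that
\[
a\prec b\ \text{ at }\delta x
\qquad\text{and}\qquad
b\prec a\ \text{ at }\delta yx .
\]
Necessarily $y\ne x$, and $a\prec b$ at $\delta xy$.

Executions that decide the pair in opposite ways cannot be $F$-similar
with $|F|\le1$. If they were, we could run the processes outside $F$
until they were idle and contradict Lemma~\ref{lem-paths}. In particular,
the next steps of $x$ and $y$ after $\delta$ are not writes to the same
read-write register, since then $\delta x$ and $\delta yx$ would be
$\{y\}$-similar.

In every other case, $\delta xy$ and $\delta yx$ leave the base objects
in the same states. The two steps cannot both be deposits or withdrawals
of a single value. Each can follow $\delta$, so they would be of the same
kind, and $\delta xy$ would violate alternation. Hence $\delta xy$ and
$\delta yx$ are $\{x,y\}$-similar.

They are neither $\{x\}$-similar nor $\{y\}$-similar, so each of $x$ and
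$y$ gets different responses in the two orders. Neither step can then be
blind, and neither can be a read. Both are RMW steps.

Extend $\delta xy$ and $\delta yx$ by running the other processes until
they are idle. Each of $a$ and $b$ either has finished, or is a pending
operation of $x$ or $y$ that has gained an RMW step. So both are
$(j+1)$-heavy, and we have a $(j+1)$-fork.
\end{proof}

The next lemma sets aside a heavy operation, at the price of two
processes.

\begin{lemma}\label{lem-freeze}
Suppose an exchange system of size $N\ge3$ has a $j$-fork. Then there are
an execution $\omega$, a set $F$ of two processes, and an operation $b$
such that:
\begin{enumerate}
\item[(a)] Starting from the end of $\omega$, the processes outside $F$
form an exchange system of size $N-2$.
\item[(b)] If $\gamma$ is a quiescent execution of this smaller system,
then its operations appear in the linearization of
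$\overline{\omega\gamma}$ in their own linearization order, and all of
them precede $b$.
\item[(c)] In $\omega$, the operation $b$ is pending and has taken at
least $j$ RMW steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\alpha,\alpha',F,a,b)$ be the fork. Call a pending operation of $F$
\emph{exposed} if it equals $\pred(\sigma)$ for some finished $\sigma$.
Among all schedules of processes outside $F$, choose one that maximizes
the number of exposed operations. This number is at most two, and is the
same after $\alpha$ and $\alpha'$. Continue the schedule until the
processes outside $F$ are idle, and then let one of them perform one more
operation $z$ alone. Let $\omega$ and $\omega'$ be the resulting
extensions of $\alpha$ and $\alpha'$.

Lemma~\ref{lem-paths} gives paths $P$, $X$, and $Y$, with $a\in X$ and
$b\in Y$. We may assume that $z\notin Y$. If not, exchange $\omega$ with
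$\omega'$, $a$ with $b$, and $X$ with $Y$.

Let $\gamma$ be any continuation of $\omega$ by processes outside $F$
that leaves them idle, and let $\sigma$ be an operation of $\gamma$. It is
linearized after $z$, so $\pred(\sigma)$ is not an operation that
finished before $z$ started. Nor is $\pred(\sigma)$ a pending operation
of $F$. Those that are exposed already have a successor, and by
maximality the others cannot become exposed. So $\pred(\sigma)$ is $z$ or
an operation of $\gamma$. The operations of $\gamma$ thus form a single
path that continues from $z$.

This shows that $\gamma$, and hence each of its prefixes, is linearizable
for a swap object whose initial value is the input of $z$. That value has
not been withdrawn again in $\omega$, because $z$ ran alone and is not its
own predecessor. By~\eqref{eq-token}, it and the values held by the $N-2$
idle processes are all distinct. Wait-freedom is inherited, so (a) holds.

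The operations of $\gamma$ extend $P$ or $X$. Since $a\prec b$ at
$\omega$, the path $Y$ comes last in $\overline{\omega\gamma}$, which
proves (b). Finally, (b) shows that $b$ can follow an operation invoked
after $\omega$, so $b$ is pending in $\omega$. It is also $j$-heavy, which
proves (c).
\end{proof}

We cannot assume that the smaller system's decisions survive when the two
suspended processes resume. The induction below avoids this assumption.
If a decision can be overturned, that itself gives an undecided pair of
heavy operations.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We show by induction on $j\ge1$ that every exchange system of size
$N\ge2j$ has a $j$-fork.

For $j=1$, invoke two operations without letting either access a base
object. If either now runs alone, it returns the initial value and is
linearized first. So they are undecided and $0$-heavy, and
Lemma~\ref{lem-hook} gives a $1$-fork.

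Now let $N\ge2j+2$. By induction the system has a $j$-fork. Take $\omega$,
$F$, and $b$ from Lemma~\ref{lem-freeze}. The smaller system has size at
least $2j$, so it has a $j$-fork $(\gamma,\gamma',F',c,d)$. In the full
system, $\omega\gamma$ and $\omega\gamma'$ are $F'$-similar, and $b$, $c$,
and $d$ are $j$-heavy in both.

Suppose that every pair among $b$, $c$, and $d$ is decided in the full
system at both executions. Applying Lemma~\ref{lem-freeze}(b) to quiescent
extensions of $\gamma$ and $\gamma'$ in the smaller system shows what the
decisions must be:
\[
c\prec d\prec b\ \text{ at }\omega\gamma,
\qquad
d\prec c\prec b\ \text{ at }\omega\gamma' .
\]
Extend both executions by running the processes in $F$ until they are
idle. The results are still $F'$-similar, and all processes outside $F'$
are idle. Their completions order $c$ and $d$ in opposite ways, yet $b$
follows both $c$ and $d$ in both. This contradicts
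Lemma~\ref{lem-paths}. So some pair is undecided at one of the two
executions, and Lemma~\ref{lem-hook} gives a $(j+1)$-fork.

To finish, let $N=\min(n,k-1)$ and $j=\lfloor N/2\rfloor$. If $N\ge3$,
Lemma~\ref{lem-freeze}(c) gives an operation with $j$ RMW steps. If
$N=2$, the proof of Lemma~\ref{lem-hook} exhibits the one RMW step we
need. For $N<2$ there is nothing to prove.
\end{proof}

Combining the two theorems also limits how much smaller swap objects can
help, although they are not commutative.

\begin{corollary}
Let $n\ge2$ and $k>h\ge2$. If $h$-valued swap objects are added to the
base objects in Theorem~\ref{thm-lower}, some operation still takes
$\Omega(\min(n,k)/h)$ RMW steps.
\end{corollary}

\begin{proof}
Suppose every operation takes at most $T$ RMW steps. Replace each
$h$-valued swap object by the implementation of Theorem~\ref{thm-upper}.
The result is wait-free and linearizable, uses only registers and
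commutative objects, and takes $O(hT)$ RMW steps per operation. Now apply
Theorem~\ref{thm-lower}.
\end{proof}

\section{Conclusion}

With max registers and test-and-set bits, swap takes constant time on
every fixed domain. When there are at least $k-1$ processes, the best
worst-case cost of a deterministic, long-lived $k$-valued swap object is
$\Theta(k)$. Adding fetch-and-add or single-writer snapshots does not
lower it.

The two bounds differ by a constant factor, which we have not tried to
optimize. In particular, we do not know whether three-valued swap can
match the single test-and-set per operation of the one-bit algorithm. Our
implementation uses unbounded space, as the one-bit algorithm does. The
lower bound concerns one expensive operation in a possibly very long
execution, so it leaves open whether the amortized cost, or the expected
cost of a randomized algorithm, can be made both sublinear in $k$ and
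independent of the numbers of processes and operations.

\end{document}
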